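# Minimizers of the Inner-Penalty Error Generalize on Noise-Free Data for Pi-Sigma Networks of Arbitrarily Large Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We consider pi-sigma networks with biases, a logistic output, $p$ inputs and $N$ summing units, and an inner-penalty with coefficient $0<\lambda\le 1/(100N)$. Let $J$ independent inputs from an arbitrary distribution be labelled by a pi-sigma network of order $k$, and let $\Lambda$ be the logarithm of its inverse normalized margin on the sample. We prove that, with high probability, for all $N\ge\max\{2,k,2\Lambda\}$ every global minimizer of the error function has test error at most $4\Lambda/N+\tilde O(p\sqrt{\Lambda/J}+p^2/J)$. Thus the guarantee only improves as units are added. It follows from a bound that holds for all pi-sigma networks of all orders at once, and that is sharp up to logarithms in an explicit range of parameters. For log-concave inputs and $N\ge J$ the test error is $\tilde O(pk/J)$. In contrast, there is a linearly separable problem on which, for sample sizes from $p^2$ to $2^{p/3}$ and $N\ge10J$, the global minimizers under ordinary weight decay have constant test error for every penalty coefficient.

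***Index Terms*—** Generalization, pi-sigma neural network, inner-penalty, weight decay, overparameterization, sample complexity

## I. INTRODUCTION

The pi-sigma network of Shin and Ghosh [1] multiplies $N$ affine functions of the input, and $N$ is called its order. The inner-penalty [2] is the sum of the squared net inputs of the units over the training set. Mohamed et al. [3] combined the two and studied the boundedness and convergence of a gradient method with momentum. Better generalization is a reason given in [3] for using the penalty, but the theorems there concern only the training iteration. To our knowledge, no generalization bound has been proved for this error function.

The question is hardest when the order is large. A network of order $J$ can fit every labelling of $J$ distinct inputs, so the Vapnik–Chervonenkis bound [4] is empty for $N\ge J$. The Rademacher bound of Zhu et al. [5] for polynomial networks, applied to a pi-sigma network with inputs in $[-1,1]^p$, is of order $\prod_i\|w_i\|_1\sqrt{N\log p/J}$. It grows with $N$, and it leads to classification bounds proportional to the inverse margin. Size-independent bounds are known for other architectures under constraints on the weight norms [6–8]. They do not cover a product of unboundedly many factors.

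We prove that on noise-free data the inner-penalty removes the dependence on the order, for every input distribution. The price is logarithmic in the inverse margin and polynomial in the input dimension. We also prove that ordinary weight decay does not have this property.

The proof has two parts. First, a small penalized error forces the vector of net inputs to lie near a vertex of a cube, at a mean squared distance that does not grow with $N$. This step is similar in spirit to the work of Jacot [9] on very deep networks with weight decay, where a constant-order correction to the penalty controls the sum of the deviations of all the layers. Second, and this is the main part, we show that such networks have few sign patterns, however many of their units are nonconstant. As in compression bounds [10], we give the patterns short descriptions. The tools are the CountSketch of Charikar et al. [11] and a robust version of the "oddtown" rank argument modulo 2 [12].

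Our results are statistical. We do not claim that a gradient method finds a global minimizer. However, bound (6) below holds for all weights and depends on them only through the value of the error function, so it can be evaluated at any iterate of any algorithm.

Section II defines the error function and the quantities in the bounds. Section III states the theorems, Section IV proves them, and Section V concludes.

We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$ and $\operatorname{sgn}0=0$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\tilde O$ hides logarithmic factors.

## II. THE NETWORK AND THE ERROR FUNCTION WITH INNER-PENALTY

As in [3], an input is a vector $\xi\in\mathbb R^p$, $p\ge2$, whose last coordinate is the bias input $\xi_p=-1$. In particular, a summing unit can compute any constant. A network of order $N$ is $W=(w_1,\dots,w_N)$ with $w_i\in\mathbb R^p$, and we put
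$$f_W(\xi)=\prod_{i=1}^N(w_i\cdot\xi).$$

The examples $(\xi^j,y^j)$, $1\le j\le J$, with $y^j=\pm1$ and $J\ge3$, are drawn independently from a distribution $P$. The output is the logistic function of $f_W(\xi)$, and its target is $(1+y)/2$. With $\ell(u)=\frac12(1+e^u)^{-2}$, the squared error with inner-penalty is
$$E(W)=\sum_{j=1}^J\ell\big(y^jf_W(\xi^j)\big)+\frac\lambda2\sum_{j=1}^J\sum_{i=1}^N(w_i\cdot\xi^j)^2. \tag{1}$$
It attains its minimum, because it is a coercive function of the numbers $w_i\cdot\xi^j$. For comparison, the error function with weight decay is
$$E_{\rm wd}(W)=\sum_{j=1}^J\ell\big(y^jf_W(\xi^j)\big)+\frac\mu2\sum_{i=1}^N\|w_i\|^2. \tag{2}$$

The test error is $\operatorname{err}(W)=P\{yf_W(\xi)\le0\}$, so a tie counts as an error. The corresponding frequency in the training set is $\widehat{\operatorname{err}}(W)$.

The *defect* of a network $U=(u_1,\dots,u_N)$, at an input and on the sample, is
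$$D_U(\xi)=\sum_{i=1}^N\big(|u_i\cdot\xi|-1\big)^2,\qquad \hat D(U)=\frac1J\sum_{j=1}^JD_U(\xi^j).$$

Let $\psi_\lambda(t)=\ell(t^N)+\lambda Nt^2/2$ for $t\ge0$, and let $\psi_\lambda^*$ be its minimum. Under condition (A1) below, Lemma 1 shows that the minimizer $t_\lambda$ is unique and that $E\ge J\psi^*_\lambda$. The *excess* of $W$ is
$$\Gamma(W)=\frac{2\,(E(W)-J\psi_\lambda^*)}{\lambda Jt_\lambda^2}\ge0. \tag{3}$$

Finally, if $V=(v_1,\dots,v_k)$ classifies the sample correctly, its normalized margin $\gamma$ and the number $\Lambda$ are defined by
$$\gamma=\frac{\min_j|f_V(\xi^j)|}{\prod_{i=1}^k\|v_i\|_J},\qquad \|v\|_J^2=\frac1J\sum_{j=1}^J(v\cdot\xi^j)^2,\qquad \Lambda=\log\frac1\gamma. \tag{4}$$
The arithmetic–geometric mean inequality gives $\Lambda\ge0$.

## III. MAIN RESULTS

Each theorem states which of these conditions it needs.

**(A1)** $N\ge2$ and $0<\lambda N\le1/100$.

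**(A2)** There is a network $V$ of order $k\ge1$ with $yf_V(\xi)>0$ almost surely. The number $\Lambda$ refers to this $V$.

**(A3)** The vector $(\xi_1,\dots,\xi_{p-1})$ has a log-concave density.

The upper bound in (A1) is necessary up to a constant: if $\lambda N>1/4$, every minimizer of $E$ vanishes on the training set (Lemma 1). For $0<\delta<1$ put
$$\varepsilon=\frac{p^2\log^4J+\log(1/\delta)}{J}.$$

**Theorem 1.** For every distribution $P$, with probability at least $1-\delta$, all networks $U$ of all orders satisfy
$$\operatorname{err}(U)\le4\,\widehat{\operatorname{err}}(U)+C\Big(\sqrt{\hat D(U)\,\varepsilon}+\varepsilon\Big). \tag{5}$$

**Theorem 2.** For every distribution $P$, the following holds with probability at least $1-\delta$, simultaneously for all $N,\lambda$ satisfying (A1). Every network $W$ of order $N$ satisfies
$$\operatorname{err}(W)\le\frac{\Gamma(W)}N+C\Big(\sqrt{\Gamma(W)\,\varepsilon}+\varepsilon\Big). \tag{6}$$
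If also (A2) holds and $N\ge\max\{k,2\Lambda\}$, then every global minimizer $W^*$ of $E$ has $\Gamma(W^*)\le4\Lambda$, and hence
$$\operatorname{err}(W^*)\le\frac{4\Lambda}N+C\big(\sqrt{\Lambda\varepsilon}+\varepsilon\big). \tag{7}$$

For example, let the inputs have coordinates $\pm1$ and any distribution. The parity of any set of coordinates has $\Lambda=0$. Any product of $k$ threshold functions has a representation with $\Lambda\le Ckp\log p$, since threshold functions can be realized with integer weights of size at most $p^{Cp}$ [13].

For log-concave inputs we obtain, up to logarithms, the rate that the Vapnik–Chervonenkis bound gives when $k$ is known in advance.

**Theorem 3.** Assume (A2) and (A3). With probability at least $1-\delta$, for all $N\ge J$ and $\lambda$ satisfying (A1), every global minimizer $W^*$ of $E$ satisfies
$$\operatorname{err}(W^*)\le\frac{C\,pk\log^4(J/\delta)}{J}.$$

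For general distributions, both of the last two terms in (5) are needed.

**Theorem 4.** Let $p\ge4$, $B\ge0$, $J\ge p^2\max\{1,B\}$ and $BJ\le p^4$. There is a distribution with $y\equiv1$ such that, with probability at least $1/3$, some network $U$ satisfies
$$\widehat{\operatorname{err}}(U)=0,\qquad \hat D(U)\le B,\qquad \operatorname{err}(U)\ge c\Big(p\sqrt{B/J}+p^2/J\Big).$$
When $B=0$, on the same event, $E$ has a global minimizer with test error at least $cp^2/J$ for all $N\ge p^2$ and $\lambda$ satisfying (A1).

The last theorem separates the two penalties.

**Theorem 5.** For every even $p\ge30$ there is a distribution such that $\|\xi\|^2\le p^3$ and $y=v\cdot\xi$ for a fixed $v$ of norm $\sqrt2$, with the following property. If $p^2\le J\le2^{p/3}$, then with probability at least $1-Ce^{-cp}$, for all $N\ge10J$ and all $\mu>0$, every global minimizer of $E_{\rm wd}$ has test error at least $0.01$. If $\mu N\le J/150$, its test error is at least $0.245$.

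This distribution has $k=1$ and $\Lambda=0$. So under (A1), with probability at least $1-\delta$, every global minimizer of $E$ has test error at most $C\varepsilon$.

## IV. PROOFS

Let $\langle z\rangle\in[0,1]$ denote the distance from a real number $z$ to the nearest odd integer. For a vector $v$, let $\tau(v)=\sum_i\min\{v_i^2,1\}$.

The first lemma describes the contribution of one example to (1).

**Lemma 1.** Let $N\ge2$, $y=\pm1$, and $\phi(z)=\ell(y\prod_iz_i)+\frac\lambda2\|z\|^2$ for $z\in\mathbb R^N$.

(i) Under (A1), $\psi_\lambda$ has a unique minimizer $t_\lambda$. Moreover $t_\lambda>1$, $\psi^*_\lambda<0.018$, and
$$\phi(z)\ge\psi^*_\lambda+\frac\lambda2\sum_{i=1}^N\big(|z_i|-t_\lambda\big)^2. \tag{8}$$

(ii) If $\lambda$ and $\lambda'$ both satisfy (A1), then
$$\lambda\ge\tfrac18\exp(-2t_\lambda^N),\qquad |\log(t_\lambda/t_{\lambda'})|\le\tfrac6N|\log(\lambda/\lambda')|.$$

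(iii) If $\lambda N>1/4$, then $z=0$ is the only minimizer of $\phi$.

**Proof.** We use the formulas
$$-\ell'(u)=\frac{e^u}{(1+e^u)^3},\qquad \frac{\ell''(u)}{-\ell'(u)}=\frac{2e^u-1}{1+e^u}.$$
The last ratio is positive for $u\ge0$ and exceeds $7/6$ for $u\ge1$.

(i) We have $\psi_\lambda^*\le\psi_\lambda(2^{1/N})\le\ell(2)+0.01<0.018$. For $t\le1$ we have $\psi_\lambda(t)\ge\ell(1)>0.036>2\psi^*_\lambda$, so every minimizer exceeds $1$. For $u=t^N\ge1$,
$$\frac{d^2}{dt^2}\ell(t^N)=Nt^{N-2}\big(Nu\,\ell''(u)+(N-1)\ell'(u)\big)\ge0.$$
Thus $\psi_\lambda''\ge\lambda N$ on $[1,\infty)$. The minimizer is therefore unique, and for $t\ge1$,
$$\psi_\lambda(t)\ge\psi^*_\lambda+\frac{\lambda N}2(t-t_\lambda)^2. \tag{9}$$
Inequality (9) also holds for $0\le t\le1$, because there $\psi_\lambda(t)-\psi^*_\lambda>\psi^*_\lambda\ge\lambda Nt_\lambda^2/2$.

Now let $t$ be the mean of the $|z_i|$. Since $y\prod_i z_i\le t^N$ and $\ell$ is decreasing,
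$$\phi(z)\ge\psi_\lambda(t)+\frac\lambda2\sum_i(|z_i|-t)^2.$$
Together with (9), this is (8).

(ii) The equation $\psi_\lambda'(t_\lambda)=0$ reads $\lambda=-\ell'(u)u^{1-2/N}$, where $u=t_\lambda^N>1$. The right side is at least $e^{-2u}/8$. Its logarithmic derivative in $u$ is at most $-7/6+1=-1/6$ on $[1,\infty)$. Hence $|t_\lambda^N-t_{\lambda'}^N|\le6|\log(\lambda/\lambda')|$. The claim follows because the logarithm is 1-Lipschitz on $[1,\infty)$.

(iii) Let $z\ne0$ and $u=|\prod_i z_i|$. Then $\frac\lambda2\|z\|^2>\frac18u^{2/N}\ge\frac18\min\{u,1\}$. Also $\ell(u)\ge\frac18(1-\min\{u,1\})$, since $|\ell'|\le1/8$ on $[0,\infty)$. So $\phi(z)>1/8=\phi(0)$. ∎

The next lemma says that if a matrix of low rank is close to a matrix of odd integers, then only few large deviations can lie in distinct rows and columns.

**Lemma 2.** Let $0<\theta\le1/4$ and $R,H\ge1$. Let $Z$ be a real $m\times m$ matrix of rank at most $p$ with entries bounded by $H$ in absolute value. Suppose that $\langle Z_{jj}\rangle\ge\theta$ and $\sum_i\langle Z_{ji}\rangle^2\le R$ for every $j$. Then
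$$m\le CpR\,\theta^{-2}\log(mH/\theta).$$

**Proof.** Let $q_i$ be the least positive odd integer with $q_i\langle Z_{ii}\rangle\ge1/2$. Then $q_i\langle Z_{ii}\rangle\le3/2$. Hence $q_i\le2/\theta$, and $q_iZ_{ii}$ is within $1/2$ of an even integer $A_{ii}$. For $j\ne i$, let $A_{ji}$ be $q_i$ times an odd integer nearest to $Z_{ji}$.

The matrix $(q_iZ_{ji})$ has rank at most $p$, and the differences $F_{ji}=A_{ji}-q_iZ_{ji}$ satisfy
$$F_{jj}^2\le\frac14,\qquad\sum_{i\ne j}F_{ji}^2\le\frac{4R}{\theta^2}.$$

Let $t$ be the largest even integer not exceeding $m\theta^2/(32R)$. If $t<4p$, we are done. Otherwise, averaging over the $t$-element sets $T\subset[m]$ gives a principal submatrix $F_T$ with Frobenius norm
$$\|F_T\|_{\rm F}^2\le\frac t4+\frac{t^2}{m^2}\cdot\frac{4Rm}{\theta^2}\le\frac{3t}8.$$

The integer matrix $A_T$ is even on the diagonal and odd elsewhere. Modulo 2 it equals $\mathbf 1\mathbf 1^{\sf T}-I$, whose determinant $-(t-1)$ is odd. Hence $|\det A_T|\ge1$.

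Let $\sigma_1\ge\dots\ge\sigma_t$ be the singular values of $A_T$. Its entries are bounded by $4H/\theta$, so $\sigma_1\le4mH/\theta$. By the Eckart–Young theorem, $\sum_{l>p}\sigma_l^2\le3t/8\le(t-p)/2$. The arithmetic–geometric mean inequality now gives
$$1\le|\det A_T|\le(4mH/\theta)^p\,2^{-(t-p)/2}.$$
So $t\le p+2p\log_2(4mH/\theta)$, which proves the lemma. ∎

A *sketch with $K$ buckets* [11] consists of a uniformly random map $\pi:[n]\to[K]$ and independent uniform signs $\omega_1,\dots,\omega_n$. For $v\in\mathbb R^n$ and $b\in[K]$, put $S_b(v)=\sum_{\pi(i)=b}\omega_iv_i$. We need the following estimates of a standard type.

**Lemma 3.**

(i) Each of the events $|S_1(v)|\ge1$ and $|\omega_iS_{\pi(i)}(v)-v_i|\ge1$ has probability at most $\tau(v)/K$.

(ii) If $\tau(v)\ge24K$, then $|S_1(v)|\ge1$ with probability at least $1/8$.

(iii) If $\max_i|v_i|\le\theta$ and $\|v\|^2\le\theta K$, then $\max_b|S_b(v)|\ge1$ with probability at most $2Ke^{-3/(8\theta)}$.

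**Proof.** (i) Each coordinate with $|v_i|\ge1$ falls in bucket 1 with probability $1/K$. The other coordinates contribute a centered sum of variance $K^{-1}\sum_{|v_i|<1}v_i^2$. A union bound and Chebyshev's inequality give the first claim. For the second, condition on $\pi(i)$ and $\omega_i$, and apply the first claim with $v_i$ replaced by $0$.

(ii) The variable $T=\sum_{\pi(i)=1}\min\{v_i^2,1\}$ has mean at least 24 and variance at most its mean. So $T\ge12$ with probability at least $5/6$. Given such a $\pi$, the sum $S_1(v)$ has variance $\sigma^2\ge12$ and fourth moment at most $3\sigma^4$. By the Paley–Zygmund inequality, $|S_1(v)|\ge\sigma/2$ with probability at least $3/16$. Finally, $\frac56\cdot\frac3{16}>\frac18$.

(iii) Each $S_b(v)$ is a sum of independent centered terms bounded by $\theta$, with total variance at most $\theta$. Apply Bernstein's inequality and a union bound. ∎

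Fix inputs $\xi^1,\dots,\xi^n$. We say that $h\in\{-1,0,1,*\}^n$ *$R$-covers* a network $U$ if

- $h_j\in\{\operatorname{sgn}f_U(\xi^j),*\}$ for every $j$, and
- $h_j\ne*$ whenever $D_U(\xi^j)\le R$.

Thus $h$ is never wrong, and it may abstain only where the defect is large. The next lemma is the central step.

**Lemma 4.** Let $n\ge4$ and $1\le R\le n$. For any $n$ inputs there is a family $\mathcal H$ with
$$\log|\mathcal H|\le Cp^2R\log^4n$$
such that every network of every order is $R$-covered by a member of $\mathcal H$.

**Proof.** *Reductions.* Suppose that $f_U$ vanishes at exactly $n_0$ of the inputs. Keep at most $n_0$ units that account for these zeros. On the other inputs, the sign vectors of the remaining units lie in the group $\{\pm1\}^{n-n_0}$, so their product equals a product of at most $n-n_0$ of them. Keep those too and delete the rest.

This preserves the sign vector of $f_U$ and does not increase $D_U$. Adding constant units equal to 1 changes neither. We may therefore assume that $U$ has order exactly $n$.

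Whether $h$ covers $U$ depends only on the sign vector of $f_U$ and on the set $\{j:D_U(\xi^j)\le R\}$. So at most $6^n$ networks have to be covered. It suffices to construct a random family of the stated size that covers each fixed $U$ with probability at least $1/2$. Indeed, as in [14], the union of $3n$ independent copies then fails with probability at most $6^n2^{-3n}<1$.

*Records.* The *record* of a function $F$ is the list of the signs of $F(\xi^j)-r$, for $j\in[n]$ and all integers $|r|\le5n$. It gives the sign of $F(\xi^j)$ and tells whether $|F(\xi^j)|\ge1$. It also gives $\lfloor F(\xi^j)\rfloor$ when $|F(\xi^j)|\le5n$.

Any $Q$ affine functions on $\mathbb R^d$ have at most $(2Q+1)^d$ sign vectors. Hence linear forms have at most $n^{Cp}$ records, and quadratic forms have at most $n^{Cp^2}$.

We now describe a message from which, given some independent sketches, a cover of $U$ can be recovered. Put
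$$z_{ji}=u_i\cdot\xi^j,\qquad M(\xi)=\big((u_i\cdot\xi)^2-1\big)_{i\in[n]}.$$
Each coordinate of $M$ is a quadratic form, because $\xi_p^2=1$. If $d=\big||z|-1\big|$, then $\langle z\rangle\le d\le|z^2-1|\le d(2+d)$. It follows that
$$\sum_i\langle z_{ji}\rangle^2\le\tau(M(\xi^j))\le9D_U(\xi^j). \tag{10}$$
Let $L$ be the least odd integer exceeding $512\log(10n)$. Put $K_1=\lceil144R\rceil$ and $R_1=24K_1$.

*Step 1: where to abstain.* Take $L$ independent sketches with $K_1$ buckets. Let $G$ be the set of $j$ such that $\sum_iz_{ji}^2\le4n$ and at most $3L/32$ of the sketches have $|S_1(M(\xi^j))|\ge1$. This set is determined by $L+1$ records of quadratic forms, which we put in the message.

If $D_U(\xi^j)\le R$, then $\sum_iz_{ji}^2\le2n+2R\le4n$. Moreover, by (10) and Lemma 3(i), each sketch has $|S_1(M(\xi^j))|\ge1$ with probability at most $1/16$. If instead $\tau(M(\xi^j))>R_1$, this probability is at least $1/8$ by Lemma 3(ii). Hoeffding's inequality shows that, with probability at least $1-ne^{-L/512}\ge0.9$,
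$$\{j:D_U(\xi^j)\le R\}\subset G\subset\{j:\tau(M(\xi^j))\le R_1\}. \tag{11}$$
We condition on these sketches and assume (11). All later sketches are independent of them.

*Step 2: magnitudes.* Take $L$ independent sketches with $4R_1$ buckets, and put the records of all the $4R_1L$ quadratic forms $S_b(M(\cdot))$ in the message. For $j\in G$ we have $|S_b(M(\xi^j))|\le5n$, so the integer parts of these numbers are known.

By Lemma 3(i), the estimate $\omega_i\lfloor S_{\pi(i)}(M(\xi^j))\rfloor$ is within 2 of $z_{ji}^2-1$ with probability at least $3/4$. Take the median over the $L$ sketches. With probability at least $1-n^2e^{-L/8}\ge0.9$, this determines $z_{ji}^2$ to within 2 for all $j\in G$ and $i\in[n]$.

*Step 3: exceptional units.* Let $\theta=1/(C_0\log n)\le1/4$, where $C_0$ is a large absolute constant. Join $j\in G$ to the unit $i$ if $\langle z_{ji}\rangle>\theta$. Choose a maximal matching in this bipartite graph. Let $m$ be its size, $G_0$ its set of inputs and $I$ its set of units.

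Order the submatrix $(z_{ji})_{j\in G_0,\,i\in I}$ so that the matching is its diagonal. It has rank at most $p$ and entries bounded by $2\sqrt n$. By (10), (11) and Lemma 2,
$$m\le CpR\log^3n. \tag{12}$$
Add to the message the sets $G_0$ and $I$, the signs of $f_U$ on $G_0$, and the records of the linear forms $u_i\cdot\xi$ for $i\in I$.

Since the matching is maximal, for $j\in G\setminus G_0$ and $i\notin I$ we can write
$$z_{ji}=a_{ji}+e_{ji},\qquad a_{ji}\text{ an odd integer},\qquad|e_{ji}|\le\theta.$$
The intervals $[(a-\frac14)^2,(a+\frac14)^2]$, $a=1,3,5,\dots$, are at least 6 apart. So Step 2 determines every $|a_{ji}|$. Define the vectors $a_j=(a_{ji})_i$ and $e_j=(e_{ji})_i$, with zero coordinates for $i\in I$.

*Step 4: the product of the signs.* Take one more sketch, with $K_2=\lceil R_1/\theta\rceil$ buckets. Add to the message the records of the linear forms
$$F_b(\xi)=\sum_{i\notin I,\ \pi(i)=b}\omega_i\,(u_i\cdot\xi),\qquad b\in[K_2].$$
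For $j\in G\setminus G_0$ we have $F_b(\xi^j)=S_b(a_j)+S_b(e_j)$ and $|F_b(\xi^j)|\le2n$. Since $\|e_j\|^2\le R_1\le\theta K_2$, Lemma 3(iii) shows that $|S_b(e_j)|<1$ for all these $j$ and all $b$ with probability at least $1-2nK_2n^{-3C_0/8}$. This is at least $0.9$ when $C_0$ is large.

On this event the integer $S_b(a_j)$ equals $\lfloor F_b(\xi^j)\rfloor$ or $\lfloor F_b(\xi^j)\rfloor+1$. Its parity is that of the number of $i\notin I$ in bucket $b$, which is known. So $S_b(a_j)$ is determined, and summing over $b$ determines $\sum_{i\notin I}\omega_ia_{ji}$.

Every odd integer $a$ satisfies $\operatorname{sgn}a=(-1)^{(|a|-a)/2}$. Applying this to $\omega_ia_{ji}$ gives
$$\prod_{i\notin I}\operatorname{sgn}z_{ji}=\Big(\prod_{i\notin I}\omega_i\Big)(-1)^{\frac12\left(\sum_{i\notin I}|a_{ji}|-\sum_{i\notin I}\omega_ia_{ji}\right)}.$$
Everything on the right is known. With the data of Step 3, we therefore know $\operatorname{sgn}f_U(\xi^j)$ for all $j\in G$. Output these signs on $G$ and $*$ elsewhere. By (11), the output $R$-covers $U$. The whole procedure succeeds with probability at least $0.7$.

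*Counting.* A message satisfying (12) contains at most $CR\log n$ records of quadratic forms and at most $CpR\log^3n$ records of linear forms. The sets $G_0,I$ and the signs on $G_0$ have at most $\exp(CpR\log^4n)$ possibilities. So there are at most $\exp(Cp^2R\log^4n)$ such messages. Their outputs form the required random family. ∎

The passage from covers to test error uses the double-sample method of [4].

**Lemma 5.** Let $1\le R\le\infty$. Suppose that on any $2J$ inputs, some family of at most $e^H$ vectors $R$-covers all the networks in a class $\mathcal U$. Then with probability at least $1-\delta$, every $U\in\mathcal U$ satisfies
$$\operatorname{err}(U)\le4\,\widehat{\operatorname{err}}(U)+\frac{4\hat D(U)}R+\frac{C(1+H+\log(1/\delta))}J.$$

**Proof.** Let $b(U)$ be the number of training examples that are misclassified or have $D_U>R$. Then $b(U)/J\le\widehat{\operatorname{err}}(U)+\hat D(U)/R$. Let $b'(U)$ be the number of errors on an independent second sample of size $J$, and let $s\ge4$.

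If $J\operatorname{err}(U)\ge8$, Chebyshev's inequality gives $b'(U)\ge J\operatorname{err}(U)/2$ with probability at least $1/2$. Hence
$$\Pr\{\exists U:J\operatorname{err}(U)>4b(U)+2s\}\le2\Pr\{\exists U:b'(U)>2b(U)+s\}.$$

Fix the $2J$ examples and a covering family for them. Swap the $j$-th examples of the two samples with probability $1/2$, independently for each $j$. For $h$ in the family, let $r$ and $r'$ count the positions in the first and second sample where $h$ differs from the label. If $h$ covers $U$, then $r\le b(U)$ and $r'\ge b'(U)$.

The sum $T=r+r'$ does not depend on the swaps, and $r'-r$ is a sum of at most $T$ independent signs. The event $r'>2r+s$ is empty if $T=0$. Otherwise it means $r'-r>(T+2s)/3$, which has probability at most $\exp(-(T+2s)^2/(18T))\le e^{-4s/9}$. The total failure probability is at most $2e^{H-4s/9}$. Take $s=4(1+H+\log(1/\delta))$. ∎

We turn to the theorems.

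**Proof of Theorem 1.** For each $R\in[J]$, apply Lemma 4 with $n=2J$, and Lemma 5 with $\delta/J$ in place of $\delta$. With probability at least $1-\delta$, for all these $R$ and all $U$,
$$\operatorname{err}(U)\le4\,\widehat{\operatorname{err}}(U)+4\hat D(U)/R+CR\varepsilon.$$
For $R>J$ this is trivially true, since then $R\varepsilon\ge1$. Choose $R=\big\lfloor(\hat D(U)/\varepsilon)^{1/2}\big\rfloor+1$. ∎

**Proof of Theorem 2.** By (8), each example contributes at least $\psi^*_\lambda+\frac12\lambda t_\lambda^2D_{W/t_\lambda}(\xi^j)$ to $E(W)$. A misclassified example contributes at least $1/8>\psi_\lambda^*+0.1$. Since $\lambda t_\lambda^2\le2\psi^*_\lambda/N$, we obtain
$$\hat D(W/t_\lambda)\le\Gamma(W),\qquad\widehat{\operatorname{err}}(W)\le5\lambda t_\lambda^2\,\Gamma(W)\le\frac{\Gamma(W)}{5N}. \tag{13}$$
The networks $W$ and $W/t_\lambda$ have the same signs, so (5) gives (6).

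Now assume (A2) and $N\ge\max\{k,2\Lambda\}$. Put $s=t_\lambda e^{\Lambda/N}$. Let $W$ consist of the $k$ units $sv_i/\|v_i\|_J$ and of $N-k$ constant units equal to $s$. Then $y^jf_W(\xi^j)\ge s^N\gamma=t_\lambda^N$ for every $j$, and the penalty equals $\lambda JNs^2/2$. Therefore
$$\Gamma(W^*)\le\Gamma(W)\le N(e^{2\Lambda/N}-1)\le4\Lambda, \tag{14}$$
where we used $e^x-1\le2x$ on $[0,1]$. Substituting in (6) gives (7). ∎

**Proof of Theorem 3.** Put $L=\log(J/\delta)$. We may assume $J\ge CpkL^4$, since otherwise the claim is trivial. Write $\xi=(x,-1)$. An invertible affine change of $x$ can be absorbed in the weights without changing $E$, the test error or $\Lambda$. So we assume that $x$ has mean zero and identity covariance.

For each unit vector $a$, the variable $a\cdot x$ then has density at most 1, and $\Pr\{|a\cdot x|\ge t\}\le e^{1-t}$ [15]. We first show that each of the following statements holds with probability at least $1-\delta/4$.

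*(a) $\Lambda\le CkL$.* Scale $v_i$ so that $z=v_i\cdot\xi$ has $\mathbb Ez^2=1$, and let $\sigma^2$ be its variance. For $t\le1/4$, the density bound and Chebyshev's inequality give
$$\Pr\{|z|\le t\}\le\min\{2t/\sigma,\,4\sigma^2\}\le3t^{2/3}.$$
By a union bound and Markov's inequality, with the required probability all $|v_i\cdot\xi^j|$ are at least $(\delta/(24kJ))^{3/2}$ and all $\|v_i\|_J^2$ are at most $8k/\delta$. Since $k\le J$, this gives (a).

*(b) The sample frequency of every halfspace is within $1/32$ of its probability.* This is the uniform convergence theorem of [4], since $J\ge CpL$.

*(c) Every $T\subset[J]$ of size $m$ satisfies $\|\sum_{j\in T}x^j\|\le CL(\sqrt{pm}+m)$.* This is a crude form of an estimate in [16], and we include a proof. By the tail bound, all $\|x^j\|\le C\sqrt p\,L$ with probability at least $1-\delta/8$.

For $T=\{j_1<\dots<j_m\}$, let $s_r$ be the partial sums and put $\zeta_r=|x^{j_r}\cdot s_{r-1}|/\|s_{r-1}\|$, with $\zeta_r=0$ if $s_{r-1}=0$. Given the earlier terms, $e^{\zeta_r/2}$ has expectation at most $C$. Hence $\sum_r\zeta_r\le CmL$ except with probability $(\delta/(16J))^m$. These probabilities sum over all nonempty $T$ to at most $\delta/8$. Expanding $\|s_r\|^2$ shows that $s^*=\max_r\|s_r\|$ satisfies $(s^*)^2\le CpmL^2+Cs^*mL$, which gives (c).

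Assume (a)–(c), and put $U=W^*/t_\lambda$. We have $N\ge J\ge\max\{k,2\Lambda\}$, so (13) and (14) give
$$\hat D(U)\le CkL,\qquad\widehat{\operatorname{err}}(U)\le CkL/J.$$
Write $u_i\cdot\xi=a_i\cdot x+b_i$ and $\sigma_i=\|a_i\|$. Let $d_i$ be the contribution of unit $i$ to $\hat D(U)$.

The event $\big||u_i\cdot\xi|-1\big|<\sigma_i/16$ lies in two slabs of total probability at most $1/4$. By (b), its frequency is at most $3/8$, so $\sigma_i^2\le512d_i$. The event $|a_i\cdot x|\le2\sigma_i$ has frequency at least $1/2$, so
$$\big||b_i|-1\big|\le2\sigma_i+\sqrt{2d_i}\le C\sqrt{d_i}.$$

Call unit $i$ *small* if $d_i\le c_0/L^2$, where $c_0$ is a sufficiently small absolute constant. A small unit has $|b_i|\ge1/2$ and $\sigma_iL\le\sqrt{512c_0}\le1/4$. Let $U'$ be obtained by replacing every small unit by the constant $b_i$. Then $U'$ has at most $CkL^3$ nonconstant units.

The signs of $f_U$ and $f_{U'}$ can differ only where $|a_i\cdot x|\ge1/2$ for some small $i$. This set has probability at most
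$$\sum_{i\text{ small}}e^{1-1/(2\sigma_i)}\le Ce^{-L}\sum_i\sigma_i^2\le\frac{CkL}J.$$

Next, suppose that $i$ is small and $a_i\cdot x^j\ge1/2$ for $m$ training inputs. Then (c) gives $m/2\le C\sigma_iL(\sqrt{pm}+m)$. For small $c_0$ this implies $m\le Cp\sigma_i^2L^2$. The same holds for $-a_i$. So the two networks differ in sign on at most $CpkL^3$ training inputs.

Finally, networks with at most $CkL^3$ nonconstant units have at most $\exp(CpkL^4)$ sign vectors on any $2J$ inputs. Apply Lemma 5 to this fixed class, with $R=\infty$ and $\delta/4$ in place of $\delta$. It gives $\operatorname{err}(U')\le4\,\widehat{\operatorname{err}}(U')+CpkL^4/J$. Combining the estimates proves the theorem. ∎

**Proof of Theorem 4.** Let $q=\lfloor(p-1)/3\rfloor\ge p/6$. Choose three disjoint blocks of $q$ coordinates, not containing the bias, and index each block by $\mathbb Z_q$. Let $R$ be the largest integer in $[q]$ with $18R(R-1)q^2\le BJ$.

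Consider the $m=Rq^2$ triples of coordinates $(a,b,a+b+r)$, one from each block, with $a,b\in\mathbb Z_q$ and $0\le r<R$. Any two coordinates lie in at most $R$ triples. The hypotheses give $m\le q^2+q\sqrt{BJ}\le2J$. Also, either $R=q$ or $36R^2q^2>BJ$. In both cases
$$m\ge c\big(p\sqrt{BJ}+p^2\big). \tag{15}$$

For a triple $T$, let $\xi_T$ be its indicator vector with the bias coordinate set to $-1$. Give each $\xi_T$ probability $1/(2J)$, and put the remaining mass on $(0,\dots,0,-1)$. All labels are $+1$. By Markov's inequality, with probability at least $1/3$ at most $3m/4$ training inputs have the form $\xi_T$. Assume this. Then at least $m/4$ triples are unseen.

For each unseen $T$, put in $U$ the seven units
$$z_A(\xi)=1-2\sum_{l\in A}\xi_l,\qquad\emptyset\ne A\subset T.$$
All of them equal 1 at $(0,\dots,0,-1)$. At $\xi_{T'}$, exactly $8-2^{3-|T\cap T'|}$ of them are negative, and this number is odd only when $T'=T$. So, on the support of the distribution, $f_U$ is negative at the unseen triples and positive elsewhere. Hence $\widehat{\operatorname{err}}(U)=0$ and $\operatorname{err}(U)\ge m/(8J)$, and (15) gives the stated lower bound.

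At a seen triple $T'$, only unseen triples $T$ with $|T\cap T'|=2$ contribute to the defect. There are at most $3(R-1)$ of these. Each has two units equal to $-3$ and five equal to $\pm1$, so it contributes 8. Thus
$$\hat D(U)\le24(R-1)\cdot\frac{3m}{4J}\le B.$$

If $B=0$, then $R=1$ and $U$ has at most $7q^2\le p^2$ units. Add constant units equal to 1 to reach order $N$, and multiply all weights by $t_\lambda$. The resulting network has $E=J\psi^*_\lambda$, so it is a global minimizer. ∎

**Proof of Theorem 5.** *The distribution.* Write $p=2q+4$ and $d=2q+2$, and let $e_1,\dots,e_p$ be the standard basis. In $e_1^\perp$ choose orthogonal vectors $a_0,\dots,a_d$, each with last coordinate $-1$, such that $\|a_0\|^2=2$ and $\|a_l\|^2=2d$ for $l\ge1$. This is possible because $\frac12+\frac d{2d}=1$.

With probability $1/100$ the example is $(a_0,1)$. For each $l\in[d]$, with probability $1/(2d)$ it is $(a_l,1)$. With the remaining probability $0.49$ it is a *mixed* example,
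$$\xi=(y-1)e_1+\sum_{l=1}^d\alpha_la_l,\qquad\alpha=(\beta,\,q,\,1-q).$$
Here $y$ is a uniform sign, and $\beta$ is an independent uniform element of $\{\pm1\}^{2q}$ with coordinate sum zero.

Since $\sum_l\alpha_l=1$, we have $\xi_p=-1$, and $s\cdot\alpha$ is odd for every $s\in\{\pm1\}^d$. All examples satisfy $y=(e_1-e_p)\cdot\xi$ and $\|\xi\|^2\le4+2d(2q+2q^2)\le p^3$.

Let $n_l$ be the number of occurrences of $a_l$ in the sample. By Chernoff's bound and the estimate $J^2/\binom{2q}q\le Ce^{-cp}$, the following holds with probability at least $1-Ce^{-cp}$:

- $1\le n_0\le J/75$;
- $J/(3d)\le n_l\le J/d$ for all $l\ge1$;
- the mixed training examples have distinct vectors $\beta$.

Assume this. Put $\lambda_l=\mu/(n_l\|a_l\|^2)$, and use the coordinates $z_{il}=w_i\cdot a_l$ and $r_i=w_i\cdot e_1$. Then
$$E_{\rm wd}=\sum_{l=0}^dn_l\Big[\ell\Big(\prod_iz_{il}\Big)+\frac{\lambda_l}2\sum_iz_{il}^2\Big]+\frac\mu2\sum_ir_i^2+E_{\rm mix}, \tag{16}$$
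where $E_{\rm mix}\ge0$ is the loss on the mixed examples. The variables $z_{i0}$ occur only in the term $l=0$.

*Large $\mu$.* If $\mu N>J/150$, then $\lambda_0N>1/4$. By Lemma 1(iii), every global minimizer has $f_W(a_0)=0$. Its test error is at least $0.01$.

*Small $\mu$.* Let $\mu N\le J/150$. For $l\ge1$ we have $\mu/(2J)\le\lambda_l\le3\mu/(2J)$, so $\lambda_l$ satisfies (A1). Put $t_l=t_{\lambda_l}$ and $t=t_1>1$. Lemma 1(ii) gives $|t_l-t|\le8t/N$.

Say that a unit $w$ has *type* $s\in\{\pm1\}^d$ if $w\cdot e_1=0$ and $w\cdot a_l=s_lt_l$ for all $l\ge1$. Since $\|\alpha\|_1\le2p$ and $N\ge10p^2$, such a unit satisfies, at every mixed input,
$$|w\cdot\xi-t\,(s\cdot\alpha)|\le t/4. \tag{17}$$

We build a network of such units that memorizes the sample. For $\sigma\in\{\pm1\}^{2q}$ write $[\sigma]=(\sigma,1,-1)$. Then $[\sigma]\cdot\alpha=\sigma\cdot\beta+2q-1$, which is negative exactly when $\sigma=-\beta$. Choose the types as follows.

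1. Take $[-\beta]$ for each mixed training example with label $-1$.
2. For each $l\le2q$ at which the product of the $l$-th entries of these types is $-1$, add $[\sigma]$, where $\sigma$ is $-1$ only in position $l$.
3. Fill the remaining places with $[\mathbf 1]$. If $N$ is odd, replace one of these by $(1,\dots,1)$.

Then $\prod_is_{il}=1$ for every $l\in[d]$. Choose the $z_{i0}$ optimally. Every bracket in (16) now takes its minimum value.

The units from items 2 and 3 are positive at all mixed inputs, so every mixed training example is classified correctly. By (17), all factors there have absolute value at least $t/2$. At least $N-J-2q-1\ge4N/5$ units have type $[\mathbf 1]$, and these factors are at least $4t$. Hence $yf_W(\xi)\ge2^Nt^N$ on the mixed training examples. By Lemma 1(ii),
$$E_{\rm mix}\le\frac J2\exp(-2^{N+1}t^N)\le\frac J2e^{-2t^N}e^{-N}\le4J\lambda_1e^{-N}\le6\mu e^{-N}.$$

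Compare any global minimizer with this network. By (8), (16) and the identity $n_l\lambda_l=\mu/(2d)$ for $l\ge1$, the minimizer satisfies
$$\sum_{i=1}^N\Big(r_i^2+\frac1{2d}\sum_{l=1}^d(|z_{il}|-t_l)^2\Big)\le12e^{-N}.$$
So each of its units $w_i$ is within Euclidean distance $4e^{-N/2}$ of a unit of some type $s_i$. By (17), at every mixed input, whether seen or not,
$$|w_i\cdot\xi-t\,(s_i\cdot\alpha)|\le t/4+4e^{-N/2}p^{3/2}<t.$$
Because $s_i\cdot\alpha$ is odd, it follows that $\operatorname{sgn}f_W(\xi)=\prod_i\operatorname{sgn}(s_i\cdot\alpha)$, which does not depend on $y$. The minimizer is therefore wrong on exactly half of the mixed distribution, and its test error is at least $0.245$. ∎

## V. CONCLUSION

For pi-sigma networks with biases and a logistic output, and for $0<\lambda\le1/(100N)$, the value of the error function with inner-penalty certifies the test error under every input distribution. On noise-free data, once the order is at least $\max\{2,k,2\Lambda\}$, the resulting guarantee for global minimizers does not deteriorate as the order grows, and it depends only logarithmically on the margin. Ordinary weight decay has no such guarantee, even when the labels are a linear function of the input.

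Three questions remain open. Theorem 4 shows that the square-root term is needed in (5), but not that it is needed for the exact minimizers in (7). With noisy labels the excess $\Gamma$ can be large, and (6) may then be uninformative. Finally, it is not known under which conditions the gradient method of [3] reaches weights of small excess.

## REFERENCES

1. Y. Shin and J. Ghosh, The pi-sigma network: an efficient higher-order neural network for pattern classification and function approximation, International Joint Conference on Neural Networks, vol. 1 (1991) 13–18.
2. H. M. Shao, D. P. Xu, G. F. Zheng and L. J. Liu, Convergence of an online gradient method with inner-penalty and adaptive momentum, Neurocomputing, vol. 77 (2012) 243–252.
3. Kh. Sh. Mohamed, Y. Xiong, Z. Li, Z. A. Habtamu and A. M. Adam, Boundedness and convergence of batch gradient method for training pi-sigma neural network with inner-penalty and momentum (2016).
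4. V. N. Vapnik and A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, Theory Probab. Appl., vol. 16 (1971) 264–280.
5. Z. Zhu, F. Latorre, G. G. Chrysos and V. Cevher, Controlling the complexity and Lipschitz constant improves polynomial nets, ICLR (2022), arXiv:2202.05068.
6. P. L. Bartlett, The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network, IEEE Trans. Inform. Theory, vol. 44 (1998) 525–536.
7. N. Golowich, A. Rakhlin and O. Shamir, Size-independent sample complexity of neural networks, COLT (2018).
8. S. S. Du and J. D. Lee, On the power of over-parametrization in neural networks with quadratic activation, ICML (2018), arXiv:1803.01206.
9. A. Jacot, Bottleneck structure in learned features: low-dimension vs regularity tradeoff, NeurIPS (2023), arXiv:2305.19008.
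10. S. Arora, R. Ge, B. Neyshabur and Y. Zhang, Stronger generalization bounds for deep nets via a compression approach, ICML (2018).
11. M. Charikar, K. Chen and M. Farach-Colton, Finding frequent items in data streams, Theoret. Comput. Sci., vol. 312 (2004) 3–15.
12. L. Babai and P. Frankl, Linear Algebra Methods in Combinatorics, lecture notes, University of Chicago, 1992.
13. S. Muroga, I. Toda and S. Takasu, Theory of majority decision elements, J. Franklin Inst., vol. 271 (1961) 376–418.
14. I. Newman, Private vs. common random bits in communication complexity, Inform. Process. Lett., vol. 39 (1991) 67–71.
15. L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms, vol. 30 (2007) 307–358.
16. R. Adamczak, A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann, Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles, J. Amer. Math. Soc., vol. 23 (2010) 535–561.
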